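\documentclass[10pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand\var{\operatorname{\mathbf{var}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Two-sided optimal stopping for L\'evy processes:\\ explicit averaging functions and polynomial rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the discounted perpetual optimal stopping problem for an arbitrary L\'evy process when the reward is the maximum of two functions, each of which has a one-sided solution given by a continuous monotone averaging function, one for the overall supremum and one for the overall infimum. It is optimal to stop on leaving a bounded, possibly empty, interval. The endpoints are the roots of two monotone functions, for which we give closed formulas in terms of the one-sided averaging functions and the law of one real random variable, the \emph{signed range} of the process. For polynomial rewards, under the natural moment conditions, the thresholds of every two-sided solution satisfy two equations whose coefficients are computed by a triangular recursion. As examples we solve the problems with rewards $|x|$ and $x^2$ and the perpetual American strangle, for all L\'evy processes with the required integrability.
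\end{abstract}

{Keywords: Optimal stopping, L\'evy processes, two-sided solutions, polynomial rewards, range}

{AMS MSC: 60G40, 60G51}

\section{Introduction}

One-sided optimal stopping problems for processes with independent increments have solutions of a universal form. \cite{dlt} found that, for a random walk and the reward $x^+$, the optimal threshold is the mean of the overall maximum $M$. \cite{mordecki} priced the perpetual call and put for an arbitrary L\'evy process, and \cite{ns} and \cite{ks} treated the rewards $(x^+)^n$ by means of the Appell polynomials of $M$. The common mechanism was isolated by \cite{surya} and \cite{dlu}: one writes the reward as $\E_xG(M)$, and stops at the root of the \emph{averaging function} $G$. \cite{mm} showed that $G$ is needed only on a half-line, and computed it for a general polynomial by a triangular recursion in the moments of $M$. \cite{ly} proved that all increasing, log-concave and right-continuous rewards have one-sided solutions.

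Much less is known when the reward grows in both directions, even for $|x|$ or $x^2$. \cite{ms}, \cite{cst} and \cite{mo} represented the value function through the supremum $M$, the infimum $I$ and a pair of averaging functions. These results presuppose the pair. The two functions satisfy coupled equations involving the unknown thresholds, and they are not the averaging functions of the one-sided problems. They were found by \cite{mo} for the reward $|x|$ and a compound Poisson process with exponential jumps. The perpetual strangle was solved in jump-diffusion models by \cite{boyarchenko} and \cite{cs}. \cite{ek25} treated general rewards for processes with jumps of one sign, and \cite{ek26} proposed a general algorithm based on duality. To our knowledge, no two-sided counterpart of the formula of \cite{dlt}, valid for all L\'evy processes, has been published.

This paper has two aims. The first is to solve the two-sided averaging problem. Let the discount rate be positive, and let $g_+$ and $g_-$ be rewards whose one-sided problems are solved by the theorem of \cite{mm} and by its mirror image, with continuous averaging functions. We prove that the reward $\max(g_+,g_-)$ then has a two-sided solution, with no further condition to verify, and we give the two averaging functions in closed form (Theorem \ref{theorem:one}). The process is arbitrary, and $g_\pm$ need be neither monotone nor log-concave. The place of $M$ is taken by the range $M-I$, with a sign that records which extreme is visited last. The solution is explicit in the same sense as the one-sided ones: it is written in terms of a one-dimensional law that does not depend on the reward. For instance, for the reward $|x|$ and a symmetric integrable process, one stops when $|X_t|\geq b$, where
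\begin{equation}\label{eq:intro}
b=\E M+\int_{2b}^\infty\frac{\Prob(D\geq u)}{\Prob(D<u)}\,du
\end{equation}
and $D$ is the maximal drawdown up to the exponential time that defines $M$.

The second aim is to carry the polynomial algorithm of \cite{mm} over to two thresholds. Under the natural moment conditions we obtain two equations, polynomial in the position of the interval, that hold for every two-sided solution, and a formula for the value (Theorem \ref{theorem:two}). The solution is two-sided for every process if the two branches of the reward are log-concave, and for arbitrary polynomial branches tending to $+\infty$ if the process oscillates and the discount rate is small.

The fluctuation theory that we use is close to that of \cite{fourati}. She showed that the Wiener--Hopf factorization survives conditioning on the range being bounded, studied the chain of successive extrema, and derived integral equations in the length of the interval for the two-sided exit problem. In analysis, the idea of varying the interval goes back to \cite{krein}. Our two lemmas are versions of these facts adapted to averaging functions, and we prove them in full. The step that solves the stopping problem is the monotonicity of the function $H$ in \eqref{eq:H}, which decouples the two thresholds.

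Section 2 contains the general theorem and its proof, Section 3 deals with polynomial rewards, and Section 4 with three examples.

\section{Formulation of the problem and main results}

Let $X=\{X_t\}_{t\geq0}$ be a non-constant L\'evy process with respect to a filtration $\mathbf F$, and let $\M$ be the set of stopping times with values in $[0,\infty]$. Under $\Prob_x$ the process is translated to start at $x$, and we write $\Prob=\Prob_0$, $\E=\E_0$. Fix $r>0$, let $\e$ be an exponential time of parameter $r$ independent of $\mathbf F$, and put
$$
M=\sup_{0\leq t\leq\e}X_t,\qquad I=\inf_{0\leq t\leq\e}X_t,\qquad R=M-I.
$$
Given Borel functions $g_\pm\colon\R\to[0,\infty)$, we consider the problem
\begin{equation}\label{eq:osp}
V(x)=\sup_{\tau\in\M}\E_xe^{-r\tau}g(X_\tau),\qquad g=\max(g_+,g_-),
\end{equation}
with zero payoff on $\{\tau=\infty\}$. For $a<b$ let $\tau_{a,b}=\inf\{t\geq0\colon X_t\notin(a,b)\}$. Subscripts $\pm$ are labels, while $y^+$ and $y^-$ are the positive and negative parts of $y$.

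Our hypotheses are those of Theorem 1 in \cite{mm}, with continuous averaging functions, for each of the two rewards separately.
\begin{itemize}
\item[(A$_+$)] There are a point $x_+$ and a continuous non-decreasing function $G_+\not\equiv0$, vanishing on $(-\infty,x_+]$, such that $V_+(x)=\E_xG_+(M)$ is finite, $V_+\geq g_+$ on $\R$, and $V_+=g_+$ on $[x_+,\infty)$.
\item[(A$_-$)] There are a point $x_-$ and a continuous non-increasing function $G_-\not\equiv0$, vanishing on $[x_-,\infty)$, such that $V_-(x)=\E_xG_-(I)$ is finite, $V_-\geq g_-$ on $\R$, and $V_-=g_-$ on $(-\infty,x_-]$.
\end{itemize}

We say that the path visits $y$ at $t-$ if $X_{t-}=y$, and at $t$ if $X_t=y$, the instant $t-$ preceding $t$. Both $M$ and $I$ have a last visit in $[0,\e]$. On $\{R>0\}$ put $\eps=+$ if the last visit to $M$ is the later of the two, and $\eps=-$ otherwise. On $\{R=0\}$ put $\eps=0$. We call $(R,\eps)$ the \emph{signed range}. Let $F(u)=\Prob(R\leq u)$. By right-continuity of the paths, $F(u-)>0$ for $u>0$. Define on $(0,\infty)$
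\begin{equation}\label{eq:lambda}
\rho_\pm(du)=\Prob(R\in du,\eps=\pm),\quad
\lambda_\pm(du)=\frac{\rho_\pm(du)}{F(u)F(u-)},\quad
\Lambda_\pm(\ell)=\lambda_\pm([\ell,\infty)).
\end{equation}
Proposition \ref{proposition:odds} below gives a convenient way to compute these measures.

Let $(R_k,\eps_k)_{k\geq1}$ be the successive lower records in a sequence of independent copies of $(R,\eps)$. That is, $R_0=\infty$, and given the previous terms, $(R_k,\eps_k)$ has the law of $(R,\eps)$ conditioned on $R<R_{k-1}$; it equals $(0,0)$ if $R_{k-1}=0$. At each step the chain lands below $\delta$ with probability at least $F(\delta-)$, so $R_k\downarrow0$ a.s. Put $\eta(v)=\eps_k$ for $R_{k+1}<v\leq R_k$, $k\geq1$, and $\eta(v)=0$ for $v>R_1$, and define
$$
Z_\pm(\ell)=\int_\ell^\infty\ind_{\{\eta(v)=\pm\}}\,dv,\qquad\ell\geq0.
$$
Finally, for $a\leq b$ let
\begin{equation}\label{eq:H}
H(a,b)=\E\,G_+\big(b+Z_+(b-a)\big)-\E\,G_-\big(a-Z_-(b-a)\big).
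\end{equation}
Both expectations are finite by Lemma \ref{lemma:one}(b) below.

\begin{theorem}\label{theorem:one}
Let $r>0$, and assume {\rm(A$_+$)} and {\rm(A$_-$)}. Define $Q_\pm\colon\R\to[-\infty,\infty)$ by
\begin{align}
Q_+(x)&=G_+(x)-\int_{(0,\infty)}H(x-u,x)^-\,\lambda_-(du),\label{eq:Qplus}\\
Q_-(x)&=G_-(x)-\int_{(0,\infty)}H(x,x+u)^+\,\lambda_+(du).\label{eq:Qminus}
\end{align}
Then $Q_+$ is non-decreasing, $Q_-$ is non-increasing, and the points
$$
a^*=\sup\{x\colon Q_-(x)>0\}\leq x_-,\qquad b^*=\inf\{x\colon Q_+(x)>0\}\geq x_+
$$
are finite. If $a^*<b^*$, in particular if $x_-<x_+$, then $Q_-(a^*)=Q_+(b^*)=0$, the time $\tau_{a^*,b^*}$ is optimal in \eqref{eq:osp}, and
\begin{equation}\label{eq:value}
V(x)=\E_x\max\big(Q_+(M),\,Q_-(I),\,0\big),\qquad x\in\R.
\end{equation}
If $a^*\geq b^*$, it is optimal to stop at once.
\end{theorem}

\begin{remark}
Formula \eqref{eq:value} has the form considered in the two-sided verification theorem of \cite{cst}. Theorem \ref{theorem:one} proves that the representation exists and computes it. By Lemma \ref{lemma:one}(b), the expectation in \eqref{eq:value} also involves only the law of the signed range.
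\end{remark}

Replacing $X$ by $-X$ exchanges the labels $+$ and $-$, so of two mirror statements we prove only one. We use three standard facts. First, by quasi-left-continuity, the event $\{M\geq y\}$ coincides a.s. with the event that $X$ enters $[y,\infty)$ by time $\e$. Second, by time reversal, $(X_\e-I,M-X_\e)$ has the law of $(M,-I)$ under $\Prob$. The third is the splitting at the supremum. Let $A$ and $B$ be the depths below $M$ of the infimum of the path before and after the last visit to $M$, respectively. Then
\begin{equation}\label{eq:split}
(M,A)\quad\text{and}\quad(X_\e-M,B)\quad\text{are independent}
\end{equation}
(\cite{gp}; Lemma VI.6 in \cite{bertoin}; see Proposition 4.1 in \cite{fourati} for a statement that includes compound Poisson processes). For $u>0$ we have $\{R=u,\eps=+\}=\{A=u,B<u\}$ and $\{R<u\}=\{A<u,B<u\}$. Hence \eqref{eq:split} and its mirror image give, for $\rho_+$-almost and $\rho_-$-almost all $u$ respectively,
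\begin{equation}\label{eq:cond}
\begin{aligned}
\operatorname{Law}(X_\e-M\mid R=u,\eps=+)&=\operatorname{Law}(X_\e-M\mid R<u),\\
\operatorname{Law}(X_\e-I\mid R=u,\eps=-)&=\operatorname{Law}(X_\e-I\mid R<u).
\end{aligned}
\end{equation}
The proof of the theorem rests on two lemmas.

\begin{lemma}\label{lemma:one}
{\rm(a)} For $\ell>0$ and Borel $\varphi\geq0$,
$$
\E\big[\varphi(Z_+(\ell),Z_-(\ell));\eta(\ell)=+\big]
=F(\ell-)\int_{[\ell,\infty)}\E\,\varphi\big(u-\ell+Z_+(u),Z_-(u)\big)\lambda_+(du),
$$
and the mirror identity holds on $\{\eta(\ell)=-\}$. In particular,
\begin{equation}\label{eq:mass}
F(\ell-)\big(1+\Lambda_+(\ell)+\Lambda_-(\ell)\big)=1.
\end{equation}
{\rm(b)} The pair $(Z_+(0),Z_-(0))$ has the law of $(M,-I)$ under $\Prob$.
\end{lemma}

\begin{proof}
(a) Let $\mathcal G_k$ be generated by the first $k$ records. On $\{R_k\leq u<R_{k-1}\}$ the pair $(Z_+(u),Z_-(u))$ equals a $\mathcal G_{k-1}$-measurable vector $z_k(u)$. The event $\{\eta(\ell)=+\}$ is the disjoint union over $k\geq1$ of the events $\{R_{k+1}<\ell\leq R_k,\eps_k=+\}$. On the $k$-th of them, with $u=R_k$, we have $(Z_+(\ell),Z_-(\ell))=(u-\ell,0)+z_k(u)$. Moreover, for $u\geq\ell$,
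\begin{align*}
\Prob(R_k\in du,\eps_k=+,R_{k+1}<\ell\mid\mathcal G_{k-1})
&=\ind_{\{u<R_{k-1}\}}\frac{\rho_+(du)}{F(R_{k-1}-)}\,\frac{F(\ell-)}{F(u-)}\\
&=F(\ell-)\,\Prob(R_k\leq u<R_{k-1}\mid\mathcal G_{k-1})\,\lambda_+(du).
\end{align*}
For fixed $u$ the events $\{R_k\leq u<R_{k-1}\}$ form a partition, so summing over $k$ gives the identity. With $\varphi=1$ we get \eqref{eq:mass}, because $\Prob(\eta(\ell)=0)=F(\ell-)$.

(b) Put $Y=X_\e-I\in[0,R]$. By \eqref{eq:cond}, given $R=u>0$ and $\eps$, the variable $Y$ is distributed as $(u-R')\ind_{\{\eps=+\}}+Y'$, where $(R',\eps',Y')$ has the law of $(R,\eps,Y)$ conditioned on $R<u$. This conditioning does not alter the law of $Y$ given $(R,\eps)$, so the step can be repeated. After $n$ steps we find that $(R,Y)$ has the law of
$$
\Big(R_1,\ \sum_{k=1}^n(R_k-R_{k+1})\ind_{\{\eps_k=+\}}+Y_{n+1}\Big),\qquad0\leq Y_{n+1}\leq R_{n+1}.
$$
Letting $n\to\infty$ shows that $(Y,R-Y)$ has the law of $(Z_+(0),Z_-(0))$. Time reversal completes the proof.
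\end{proof}

The second lemma is linear in $(G_+,G_-)$ and does not use monotonicity. Call a pair of continuous functions \emph{admissible} if $|G_\pm|\leq\bar G_\pm$, with $\bar G_+$ non-decreasing, $\bar G_-$ non-increasing and $\E_x\bar G_+(M)+\E_x\bar G_-(I)<\infty$ for all $x$. For such a pair define $V_\pm$ and $H$ as above, and for $a<b$ put
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi_+(a,b)&=G_+(b)+\int_{[b-a,\infty)}H(b-u,b)\,\lambda_-(du),\\
\Phi_-(a,b)&=G_-(a)-\int_{[b-a,\infty)}H(a,a+u)\,\lambda_+(du).
\end{aligned}
\end{equation}
Apply Lemma \ref{lemma:one} to $\varphi(y,z)=\bar G_+(b+y)+\bar G_-(a-z)$. It shows that both integrals converge absolutely, also with the absolute values inside the expectations in \eqref{eq:H}, and that they are bounded by
\begin{equation}\label{eq:bound}
\big(\E_b\bar G_+(M)+\E_a\bar G_-(I)\big)\big/F((b-a)-).
\end{equation}
With $\varphi(y,z)=G_+(b+y)-G_-(a-z)$ the same lemma gives
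\begin{equation}\label{eq:difference}
H(a,b)=F((b-a)-)\big(\Phi_+(a,b)-\Phi_-(a,b)\big).
\end{equation}
Writing $\tau=\tau_{a,b}$, we also define
\begin{equation}\label{eq:Vab}
\begin{aligned}
V_{a,b}(x)&=\E_x\big[e^{-r\tau}V_+(X_\tau);X_\tau\geq b\big]+\E_x\big[e^{-r\tau}V_-(X_\tau);X_\tau\leq a\big]\\
&=\E_x\big[G_+(M);\tau\leq\e,X_\tau\geq b\big]+\E_x\big[G_-(I);\tau\leq\e,X_\tau\leq a\big].
\end{aligned}
\end{equation}
The second line follows from the strong Markov property, because $X$ is at its running supremum at an upward exit and at its running infimum at a downward exit.

\begin{lemma}\label{lemma:two}
For an admissible pair, $a'\leq a<b\leq b'$ and $x\in\R$,
\begin{align}
V_{a,b}(x)-V_{a,b'}(x)&=\E_x\big[\Phi_+(a,M);\ I>a,\ b\leq M<b'\big],\label{eq:up}\\
V_{a,b}(x)-V_{a',b}(x)&=\E_x\big[\Phi_-(I,b);\ a'<I\leq a,\ M<b\big].\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
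\emph{Step 1.} Let $f$ be bounded and continuous. Define
\begin{align*}
G_+^f(b)&=\E f(b+X_\e-M),&\phi_+(a,b)&=\E[f(b+X_\e-M)\mid R<b-a],\\
G_-^f(a)&=\E f(a+X_\e-I),&\phi_-(a,b)&=\E[f(a+X_\e-I)\mid R<b-a].
\end{align*}
We claim that $\phi_\pm$ are the functions $\Phi_\pm$ of the pair $(G_+^f,G_-^f)$.

Put $h(a,b)=F((b-a)-)(\phi_+(a,b)-\phi_-(a,b))$. For fixed $b$ let
$$
N(u)=\E[f(b+X_\e-M);R<u]=F(u-)\,\phi_+(b-u,b).
$$
On $\{R=u\}$ we have $b+X_\e-M=b-u+X_\e-I$. So \eqref{eq:cond} gives, on $(0,\infty)$,
$$
N(du)=\phi_+(b-u,b)\,\rho_+(du)+\phi_-(b-u,b)\,\rho_-(du).
$$
By the quotient rule for left-continuous functions of bounded variation, the Stieltjes measure of $u\mapsto\phi_+(b-u,b)$ is
$$
\frac{N(du)-\phi_+(b-u,b)F(du)}{F(u)}=-h(b-u,b)\,\lambda_-(du).
$$
This function tends to $G_+^f(b)$ as $u\to\infty$. Integrating over $[b-a,\infty)$, and arguing in the same way for $\phi_-$, we see that $\phi_\pm$ are given by \eqref{eq:Phi} with $h$ in place of $H$. Thus $h$ and $H$ are bounded solutions of the same linear equation, namely \eqref{eq:difference} with \eqref{eq:Phi} substituted in it. If $s$ is the supremum of $|h-H|$ over $b-a\geq\ell>0$, then \eqref{eq:mass} gives $s\leq(1-F(\ell-))s$. Hence $h=H$, which proves the claim.

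\emph{Step 2.} Let $G_\pm$ be smooth with compact support, and fix $a<b$. Choose a smooth function $w$ equal to $V_+$ on $[b,\infty)$ and to $V_-$ on $(-\infty,a]$. It vanishes at infinity together with its derivatives, so it is in the domain of the generator $L$ of $X$. The function $f=w-Lw/r$ is bounded and continuous, and $w(x)=\E_xf(X_\e)$.

By \eqref{eq:split}, $w(x)=\E_xG_+^f(M)$. So $k=G_+^f-G_+$ satisfies $\E_xk(M)=0$ for all $x\geq b$. For such $x$ and $\delta>0$, the strong Markov property at the entrance time into $[x+\delta,\infty)$ gives $\E_x[k(M);M\geq x+\delta]=0$, and so $\E_x[k(M)\mid M<x+\delta]=0$. Letting $\delta\downarrow0$ we get $k(x)=0$. Thus $G_+^f=G_+$ on $[b,\infty)$, and likewise $G_-^f=G_-$ on $(-\infty,a]$. For $m\geq b$, only the values of $G_\pm$ on these half-lines enter $\Phi_+(a,m)$. By Step 1, $\Phi_+(a,m)=\phi_+(a,m)$ for $m\geq b$.

For $c\geq b$ the strong Markov property gives $V_{a,c}(x)=\E_x[f(X_\e);\tau_{a,c}\leq\e]$. Therefore
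$$
V_{a,b}(x)-V_{a,b'}(x)=\E_x\big[f(X_\e);\ I>a,\ b\leq M<b'\big].
$$
Now $\{I>a\}=\{A<M-a\}\cap\{B<M-a\}$. Conditioning on $(M,A)$ and using \eqref{eq:split}, we may replace $f(X_\e)$ by $\phi_+(a,M)$. This is \eqref{eq:up}.

\emph{Step 3.} By \eqref{eq:Vab} and \eqref{eq:bound}, each side of \eqref{eq:up} has the form $\int G_+d\mu_++\int G_-d\mu_-$, where the finite signed measures $\mu_\pm$ do not depend on the pair and integrate every admissible pair absolutely. By Step 2 the measures on the two sides agree. This proves \eqref{eq:up}, and \eqref{eq:down} is its mirror image.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:one}]
\emph{Step 1: a nested family of intervals.} The functions $Z_\pm$ are non-increasing and Lipschitz with constant one. So $b+Z_+(b-a)$ and $a-Z_-(b-a)$ are non-decreasing in $a$ and in $b$. It follows that
\begin{equation}\label{eq:monotone}
H\text{ is non-decreasing in each variable.}
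\end{equation}
This gives the monotonicity of $Q_\pm$. From $Q_\pm\leq G_\pm$ we get $a^*\leq x_-$ and $b^*\geq x_+$. By Lemma \ref{lemma:one}(b) and dominated convergence, $H$ is continuous and $H(x,x)=V_+(x)-V_-(x)$.

Suppose that $H(a,b)=0$ with $a<b$. By \eqref{eq:monotone}, $H(b-u,b)$ is non-negative for $u\leq b-a$ and non-positive for $u\geq b-a$, and $H(a,a+u)$ has the opposite signs. Together with \eqref{eq:difference}, this shows that
\begin{equation}\label{eq:zero}
H(a,b)=0\quad\Longrightarrow\quad Q_+(b)=\Phi_+(a,b)=\Phi_-(a,b)=Q_-(a).
\end{equation}

For $\ell\geq0$ the function $b\mapsto H(b-\ell,b)$ is negative near $-\infty$ and positive near $+\infty$. Let $b(\ell)$ be its smallest zero, and $a(\ell)=b(\ell)-\ell$. If $\ell'>\ell$, then $H(b-\ell',b)<0$ for $b<b(\ell)$, and $H(a(\ell),a(\ell)+\ell')\geq0$. Hence $b(\cdot)$ is non-decreasing and $a(\cdot)$ is non-increasing. Since their difference is $\ell$, both are continuous. Put $x_0=a(0)=b(0)$, and for $\ell>0$ put
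$$
K(\ell)=Q_+(b(\ell))=Q_-(a(\ell)).
$$
The function $K$ is finite and non-decreasing. It is continuous, because for $\ell\geq\ell_0>0$ the integrand in \eqref{eq:Qplus} at $b(\ell)$ is dominated by the one at $b(\ell_0)$. Let
$$
\Gamma=\max(Q_+(M),Q_-(I)),\qquad E_\ell=\{I\leq a(\ell)\}\cup\{M\geq b(\ell)\}.
$$
Then
\begin{equation}\label{eq:levels}
K(\ell)\leq\Gamma\leq G_+(M)+G_-(I)\ \text{ on }E_\ell,\qquad\Gamma\leq K(\ell)\ \text{ off }E_\ell.
\end{equation}

\emph{Step 2: the value of these intervals.} Write $W_\ell=V_{a(\ell),b(\ell)}$. We prove that
\begin{equation}\label{eq:W}
W_\ell(x)=\E_x[\Gamma;E_\ell],\qquad\ell>0,\ x\in\R.
\end{equation}
Let $0<\ell_0\leq\ell<\ell'$, and let $(a,b)\subset(a',b')$ be the intervals of lengths $\ell$ and $\ell'$. Passing through $V_{a,b'}$, Lemma \ref{lemma:two} gives
\begin{align*}
W_\ell(x)-W_{\ell'}(x)={}&\E_x\big[\Phi_+(a,M);I>a,\ b\leq M<b'\big]\\
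&+\E_x\big[\Phi_-(I,b');a'<I\leq a,\ M<b'\big].
\end{align*}
The two events form a partition of $E_\ell\setminus E_{\ell'}$. For $m\in[b,b']$ and $i\in[a',a]$, from \eqref{eq:monotone} and $H(a,b)=H(a',b')=0$ we get
\begin{align*}
\Phi_+(a,m)-Q_+(m)&=\int_{[m-a,\infty)}H(m-u,m)^+\lambda_-(du),\\
\Phi_-(i,b')-Q_-(i)&=\int_{[b-i,\,b'-i)}H(i,i+u)^+\lambda_+(du).
\end{align*}
Both integrands are at most $H(a,b')$, and both domains lie in $[\ell_0,\infty)$. The numbers $Q_+(m)$ and $Q_-(i)$ belong to $[K(\ell),K(\ell')]$, and so does $\Gamma$ on $E_\ell\setminus E_{\ell'}$. In view of \eqref{eq:mass},
\begin{multline*}
\big|W_\ell(x)-W_{\ell'}(x)-\E_x[\Gamma;E_\ell\setminus E_{\ell'}]\big|\\
\leq\Big(K(\ell')-K(\ell)+\frac{H(a(\ell),b(\ell'))}{F(\ell_0-)}\Big)\Prob_x(E_\ell\setminus E_{\ell'}).
\end{multline*}
The factor in parentheses tends to zero with $\ell'-\ell$, uniformly for $\ell,\ell'\in[\ell_0,\ell_1]$. Summing over finer and finer partitions of $[\ell_0,\ell_1]$ we obtain
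\begin{equation}\label{eq:telescope}
W_{\ell_0}(x)-W_{\ell_1}(x)=\E_x[\Gamma;E_{\ell_0}\setminus E_{\ell_1}].
\end{equation}

Now let $\ell_1\to\infty$. At least one of the limits $a(\infty)$, $b(\infty)$ is infinite. Suppose that $a(\infty)=-\infty$, the other case being its mirror image. Then $E_{\ell_1}$ decreases to $E_\infty=\{M\geq b(\infty)\}$, which may be empty, and $W_{\ell_1}(x)\to\E_x[G_+(M);E_\infty]$ by \eqref{eq:Vab}. If $m\geq b(\infty)$ and $u>0$, then $H(m-u,m)\geq H(a(\ell),b(\ell))=0$ for large $\ell$, so $Q_+(m)=G_+(m)$. On $E_\infty$ we also have $Q_-(I)\leq K(\ell)\leq Q_+(M)$ for large $\ell$. Hence $\Gamma=G_+(M)$ on $E_\infty$, and \eqref{eq:W} follows from \eqref{eq:telescope} and \eqref{eq:levels} by dominated convergence.

We also see that $K$ takes positive values. Otherwise $\Gamma\leq0$ off $E_\infty$, so that $W_\ell\leq V_+$ on $\R$. But $W_\ell=V_->V_+$ near $-\infty$. Therefore $\ell^*=\inf\{\ell>0\colon K(\ell)>0\}$ is finite, and so are $a^*$ and $b^*$.

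\emph{Step 3: verification.} Let $U(x)=\E_x\Gamma^+$ be the right-hand side of \eqref{eq:value}. By \eqref{eq:W}, $U\geq W_\ell$ for all $\ell>0$. If $x\neq x_0$ and $\ell$ is small, then $x\notin(a(\ell),b(\ell))$, and the sign of $H(x,x)$ shows that $W_\ell(x)=\max(V_+(x),V_-(x))$. By Fatou's lemma $Q_\pm$ are upper semicontinuous, and then so is $U$, as $\Gamma^+\leq G_+(M)+G_-(I)$. The functions $V_\pm$ are continuous. Hence $U\geq\max(V_+,V_-)\geq g$ everywhere, including at $x_0$.

For $\tau\in\M$ let $M^\tau\leq M$ and $I^\tau\geq I$ be the supremum and the infimum of $X$ over $[\tau,\e]$. By the strong Markov property and the monotonicity of $Q_\pm$,
$$
\E_xe^{-r\tau}g(X_\tau)\leq\E_xe^{-r\tau}U(X_\tau)=\E_x\big[\max(Q_+(M^\tau),Q_-(I^\tau),0);\tau\leq\e\big]\leq U(x).
$$
Thus $V\leq U$.

Suppose that $\ell^*>0$. Then $K(\ell^*)=0$ and $K(\ell)>0$ for $\ell>\ell^*$, so $a^*=a(\ell^*)<b(\ell^*)=b^*$. By \eqref{eq:levels} and \eqref{eq:W}, $U=V_{a^*,b^*}$. Since $V_+=g_+\leq g$ on $[b^*,\infty)$ and $V_-=g_-\leq g$ on $(-\infty,a^*]$, the payoff of $\tau_{a^*,b^*}$ is at least $U$. So this time is optimal and $V=U$.

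Suppose finally that $\ell^*=0$. Then $x_+\leq b^*\leq x_0\leq a^*\leq x_-$, so $g=\max(V_+,V_-)$ is continuous. For $x\neq x_0$ and small $\ell$ we have $\Prob_x(E_\ell)=1$, whence $U(x)=W_\ell(x)=g(x)$. So $V=g$ off $x_0$. By Fatou's lemma $V$ is lower semicontinuous, and therefore $V(x_0)=g(x_0)$ as well.
\end{proof}

The thresholds can be located without computing $Q_\pm$ on the whole line.

\begin{corollary}\label{corollary:one}
In Theorem \ref{theorem:one}, assume that $x_-<x_+$, and that $G_+$ and $G_-$ are strictly monotone on $[x_+,\infty)$ and $(-\infty,x_-]$ respectively. Then $(a^*,b^*)$ is the only solution of
$$
H(a,b)=0,\qquad\Phi_+(a,b)=0,\qquad a\leq x_-,\quad b\geq x_+.
$$
\end{corollary}

\begin{proof}
The pair $(a^*,b^*)=(a(\ell^*),b(\ell^*))$ is a solution by \eqref{eq:zero}, and by \eqref{eq:zero} again any solution has $Q_-(a)=Q_+(b)=0$. As $Q_+-G_+$ is non-decreasing, $Q_+$ has at most one zero in $[x_+,\infty)$. The same argument applies to $Q_-$.
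\end{proof}

We close this section by expressing the measures \eqref{eq:lambda} through the maximal drawup and the maximal drawdown,
$$
D_+=\sup_{0\leq s\leq t\leq\e}(X_t-X_s),\qquad D_-=\sup_{0\leq s\leq t\leq\e}(X_s-X_t).
$$

\begin{proposition}\label{proposition:odds}
Let $\pi_\pm(\ell)=\Prob(D_\pm\geq\ell)$. For $\ell>0$,
$$
\Lambda_\pm(\ell)=\frac{\pi_\pm(\ell)}{1-\pi_\pm(\ell)},\qquad
F(\ell-)=\frac{(1-\pi_+(\ell))(1-\pi_-(\ell))}{1-\pi_+(\ell)\pi_-(\ell)}.
$$
\end{proposition}

\begin{proof}
Let $q$ be the probability that $X$, started at $0$, first leaves $(-\ell,\delta)$ downwards and does so by time $\e$. Let $s>0$ be the probability that it stays in this interval up to $\e$. For the admissible pair $(G_+,G_-)=(0,1)$ we have $\Phi_+(a,m)=-\Lambda_-(m-a)$. So \eqref{eq:up}, with $a=-\ell$, $x=b=0$ and $b'=\delta$, gives
$$
\Lambda_-(\ell+\delta)\leq q/s\leq\Lambda_-(\ell).
$$
After each upward exit, restart the experiment with the interval translated to the current position, which is a running maximum. The sequence of trials ends with a downward exit with probability $q/(q+s)$, and then $D_-\geq\ell$. Otherwise $D_-\leq\ell+\delta$. Hence
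$$
\Prob(D_->\ell+\delta)\leq q/(q+s)\leq\pi_-(\ell).
$$
Letting $\delta\downarrow0$ proves the formula for $\Lambda_-$ at the common continuity points of its two sides, and then everywhere by left-continuity. The formula for $F$ follows from \eqref{eq:mass}.
\end{proof}

\begin{remark}
The formula for $F$ is a form of the classical relation between one-sided and two-sided cusum procedures, see \cite{siegmund}. For spectrally negative processes with non-monotone paths, $\pi_+$ and $\pi_-$ are known in terms of scale functions, see \cite{pistorius} and \cite{akp}.
\end{remark}

\section{Polynomial rewards}

Let $p_+$ and $p_-$ be polynomials of degrees $n_+$ and $n_-$, with $p_\pm(0)=0$ and $p_\pm(x)\to+\infty$ as $x\to\pm\infty$. We take
\begin{equation}\label{eq:polynomial}
g_+(x)=p_+(x)^+\ind_{\{x\geq0\}},\qquad g_-(x)=p_-(x)^+\ind_{\{x\leq0\}}.
\end{equation}
Up to a translation, this includes $g=p^+$ for every polynomial $p$ of even degree with a positive leading coefficient and a real root. With $\Pi$ the L\'evy measure of $X$, we assume
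\begin{equation}\label{eq:moments}
\int_1^\infty y^{n_+}\Pi(dy)+\int_{-\infty}^{-1}|y|^{n_-}\Pi(dy)<\infty,
\end{equation}
which for $r>0$ is equivalent to $\E M^{n_+}+\E|I|^{n_-}<\infty$.

\subsection{The averaging polynomials}

Let $P_\pm$ be the one-sided averaging polynomials of \cite{mm}, determined by $\E_xP_+(M)=p_+(x)$ and $\E_xP_-(I)=p_-(x)$. Let $x_+$ be the largest real root of $P_+$, and $x_-$ the smallest real root of $P_-$. From $\E P_+(M)=0$ we see that $x_+$ exists and $x_+\geq0$, with equality only if $M=0$ a.s. Likewise $x_-\leq0$, with equality only if $I=0$ a.s. As $X$ is not constant, $x_-<x_+$. In this section, conditions (A$_\pm$) refer to the functions
$$
G_+=P_+\ind_{[x_+,\infty)},\qquad G_-=P_-\ind_{(-\infty,x_-]}.
$$

The moments of $M$ are now replaced by the functions $m_{\pm,k}(\ell)=\E Z_\pm(\ell)^k$, for $k\leq n_\pm$. We have $Z_\pm(\ell)^k=k\int_\ell^\infty Z_\pm(v)^{k-1}\ind_{\{\eta(v)=\pm\}}dv$. So Lemma \ref{lemma:one}(a) gives the triangular recursion $m_{\pm,0}=1$,
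\begin{equation}\label{eq:recursion}
m_{\pm,k}(\ell)=k\sum_{j=0}^{k-1}\binom{k-1}{j}\int_\ell^\infty F(v)\int_{[v,\infty)}(u-v)^{k-1-j}m_{\pm,j}(u)\,\lambda_\pm(du)\,dv.
\end{equation}
For $a<b$ define
\begin{align*}
H_p(a,b)&=\sum_{k=0}^{n_+}\frac{P_+^{(k)}(b)}{k!}\,m_{+,k}(b-a)-\sum_{k=0}^{n_-}(-1)^k\frac{P_-^{(k)}(a)}{k!}\,m_{-,k}(b-a),\\
\Phi_p(a,b)&=P_+(b)+\int_{[b-a,\infty)}H_p(b-u,b)\,\lambda_-(du).
\end{align*}
By Taylor's formula, these are the values $H(a,b)$ and $\Phi_+(a,b)$ for any admissible pair that equals $P_+$ on $[b,\infty)$ and $P_-$ on $(-\infty,a]$. In particular the integral converges absolutely for every $a<b$. By interpolation, the coefficients of the polynomial $b\mapsto H_p(b-u,b)$ are then $\lambda_-$-integrable on each $[\ell,\infty)$. Thus, for a fixed length $b-a$, both $H_p$ and $\Phi_p$ are polynomials in $b$.

We give two cases in which the one-sided hypotheses hold. The first is essentially known from \cite{ly}.

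\begin{proposition}\label{proposition:A}
Under \eqref{eq:moments}, condition {\rm(A$_+$)} holds in each of the following cases, and the mirror statement holds for {\rm(A$_-$)}.
\par\noindent{\rm(a)} The polynomial $p_+$ is positive and log-concave on $(0,\infty)$, for instance all its roots are real and non-positive.
\par\noindent{\rm(b)} We have $\limsup_{t\to\infty}X_t=\infty$ a.s., and $r$ is smaller than a positive constant depending on $p_+$ and $X$.
\end{proposition}

\begin{proof}
We drop the subscripts of $p_+$ and $P_+$. The variable $M$ is distributed as a subordinator at an independent standard exponential time, namely the suitably normalized ladder height process (Chapter VI in \cite{bertoin}). If $d$ and $\nu$ are its drift and L\'evy measure, inversion of the resolvent gives
$$
P(x)=p(x)-d\,p'(x)-\int_{(0,\infty)}\big(p(x+y)-p(x)\big)\nu(dy).
$$
Let $c\geq0$ be such that $p$ is positive and log-concave on $(c,\infty)$. On this half-line $p$ is increasing, and $P/p$ is non-decreasing by the last formula. Put $c'=\max(c,x_+)$ and $G=P\ind_{[c',\infty)}$. Then $G$ is non-negative and non-decreasing, and $G\geq P$ on $[c,\infty)$. So $v(x)=\E_xG(M)$ is non-negative and non-decreasing, $v\geq p$ on $[c,\infty)$, and $v=p$ on $[c',\infty)$. In case (a) we take $c=0$, and the proof is complete.

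In case (b), choose $c$ so large that also $p\leq p(c)$ on $[0,c]$. Let $T<\infty$ be the entrance time into $[c+1,\infty)$. For small $r$,
$$
v(0)\geq\E e^{-rT}v(X_T)\geq p(c+1)\,\E e^{-rT}>p(c).
$$
Hence $v>p$ on $[0,c]$. In particular $v(c)>p(c)$, which forces $c'=x_+$. So $G=G_+$ and (A$_+$) holds.
\end{proof}

\begin{theorem}\label{theorem:two}
Let $r>0$, let the reward be given by \eqref{eq:polynomial}, and assume \eqref{eq:moments}.
\par\noindent{\rm(a)} Suppose that, for some finite $a<b$, the time $\tau_{a,b}$ is optimal for all starting points. Then
\begin{equation}\label{eq:system}
H_p(a,b)=0,\qquad\Phi_p(a,b)=0,
\end{equation}
and
\begin{equation}\label{eq:value-pol}
V(x)=\E_x\big[P_-(I);I\leq a\big]+\E_x\big[\Phi_p(a,M);I>a,\ M\geq b\big].
\end{equation}
\par\noindent{\rm(b)} If {\rm(A$_+$)} and {\rm(A$_-$)} hold, then \eqref{eq:system} has exactly one solution with $a\leq x_-$ and $b\geq x_+$, and the corresponding time $\tau_{a,b}$ is optimal.
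\end{theorem}

\begin{proof}
Part (b) follows from Theorem \ref{theorem:one} and Corollary \ref{corollary:one}.

In (a) no monotonicity is available. The process leaves every bounded interval, so $V>0$. Hence $a<0<b$, and $g=p_\pm$ on the two stopping half-lines. We use the admissible pair $\big(P_+(\max(x,0)),P_-(\min(x,0))\big)$. For it, $V=V_{a,b}\geq V_{a',b'}$ whenever $a'<0<b'$.

Put $\ell=b-a$. By dominated convergence, the function $m\mapsto\Phi_+(a,m)$ is left-continuous at $b$, and by \eqref{eq:difference} its right limit is
$$
\Phi_+(a,b)-H(a,b)\lambda_-(\{\ell\})=(1-\beta)\Phi_+(a,b)+\beta\,\Phi_-(a,b),
$$
where $\beta=F(\ell-)\lambda_-(\{\ell\})\in[0,1)$. For $0<b'<b$, identity \eqref{eq:up} at $x=b'$ gives
$$
\E_{b'}\big[\Phi_+(a,M);I>a,\ M<b\big]\leq0.
$$
The event has positive probability, and letting $b'\uparrow b$ we get $\Phi_+(a,b)\leq0$. The mirror argument gives $\Phi_-(a,b)\leq0$. For $b<x<b'$, identity \eqref{eq:up} gives $\E_x[\Phi_+(a,M);I>a,M<b']\geq0$, so the right limit above is non-negative. These three inequalities force $\Phi_+(a,b)=0$. In the same way $\Phi_-(a,b)=0$, and \eqref{eq:system} follows from \eqref{eq:difference}.

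Finally let $b'\to\infty$ in \eqref{eq:up}. By \eqref{eq:Vab}, $V_{a,b'}(x)\to\E_x[P_-(I);I\leq a]$, and by \eqref{eq:bound}, $|\Phi_p(a,m)|\leq C(1+m^{n_+})$ for $m\geq b$. This gives \eqref{eq:value-pol}.
\end{proof}

\section{Examples}

In each example $X$ is any non-constant L\'evy process with the stated integrability, and $\ell=b^*-a^*$. As a check we use standard Brownian motion with $r=1/2$. For it $\E M=\var M=1$, $\pi_\pm(u)=1/\cosh u$ and $F(u)=\tanh^2(u/2)$.

\subsection{Example 1: Linear rewards}

Let $\E|X_1|<\infty$ and $g(x)=(|x|-\kappa)^+$ with $\kappa\geq0$. Conditions (A$_\pm$) hold with $G_+(x)=(x-x_+)^+$ and $G_-(x)=(x_--x)^+$, where $x_+=\kappa+\E M$ and $x_-=-\kappa+\E I$. By \eqref{eq:recursion}, $m_{\pm,1}(u)=\int_u^\infty F(v)\Lambda_\pm(v)dv$. For $u\geq\ell$,
$$
H(b^*-u,b^*)=2b^*-u-x_+-x_-+m_{+,1}(u)-m_{-,1}(u).
$$
This vanishes at $u=\ell$, and by \eqref{eq:mass} its derivative is $-F(u)(1+2\Lambda_+(u))$ a.e. So the equation $\Phi_+=0$ reads $b^*=x_++\int_\ell^\infty F(1+2\Lambda_+)\Lambda_-\,du$. With Proposition \ref{proposition:odds} and the mirror computation, we obtain
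\begin{align*}
b^*&=\kappa+\E M+\int_\ell^\infty\frac{\pi_-(u)(1+\pi_+(u))}{1-\pi_+(u)\pi_-(u)}\,du,\\
a^*&=-\kappa+\E I-\int_\ell^\infty\frac{\pi_+(u)(1+\pi_-(u))}{1-\pi_+(u)\pi_-(u)}\,du.
\end{align*}
Subtracting, $\ell$ is the unique positive root of
$$
\ell=2\kappa+\E R+\int_\ell^\infty\frac{\pi_+(u)+\pi_-(u)+2\pi_+(u)\pi_-(u)}{1-\pi_+(u)\pi_-(u)}\,du.
$$
The integrals are the exact corrections to the one-sided thresholds. For a symmetric process and $\kappa=0$ we get \eqref{eq:intro}, which for Brownian motion is the familiar equation $b^*\tanh b^*=1$.

For the compound Poisson process with L\'evy density $e^{-|y|}$ and $r=1$, an elementary computation gives $\E M=\sqrt3-1$ and $\pi_\pm(u)=1/\cosh(u/\sqrt3+2\theta)$, where $\tanh\theta=1/\sqrt3$. Then \eqref{eq:intro} becomes $b^*+1=\sqrt3\coth(b^*/\sqrt3+\theta)$. Its root $b^*\approx1.04$ is the value found by \cite{mo}.

\subsection{Example 2: The quadratic reward}

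Let $\E X_1^2<\infty$ and $g(x)=x^2$, so that Proposition \ref{proposition:A}(a) applies on both sides. Here
$$
P_+(x)=(x-\E M)^2-\var M,\qquad P_-(x)=(x-\E I)^2-\var I.
$$
Put $w(u)=\E(u-R)^+$. Since $Z_+(u)+Z_-(u)=(R_1-u)^+$, factoring a difference of squares gives $H_p(b-u,b)=2w(u)(b-y(u))$, where
\begin{align*}
2y(u)={}&u+\E M+\E I-m_{+,1}(u)+m_{-,1}(u)\\
&+\frac{\var M-\var Z_+(u)-\var I+\var Z_-(u)}{w(u)}.
\end{align*}
By Theorem \ref{theorem:two}, $b^*=y(\ell)$ and $a^*=y(\ell)-\ell$, where $\ell$ solves
$$
y(\ell)=\E M+\Big(\var M+2\int_{[\ell,\infty)}w(u)\big(y(u)-y(\ell)\big)\lambda_-(du)\Big)^{1/2}.
$$
Without the integral, the right-hand side is the one-sided threshold $\E M+\sqrt{\var M}$ of \cite{ns}. For a symmetric process $y(u)=u/2$. For Brownian motion the integral term equals $2b^*(\coth b^*-1)$, and we recover $b^*\tanh b^*=2$.

\subsection{Example 3: The perpetual American strangle}

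Let $\E e^{X_1}<e^r$, and let $g(x)=(e^x-K_+)^++(K_--e^x)^+$ with $0<K_-\leq K_+$. Then $\E e^M<\infty$, and by \cite{mordecki} conditions (A$_\pm$) hold with
$$
G_+(x)=\Big(\frac{e^x}{\E e^M}-K_+\Big)^+,\qquad G_-(x)=\Big(K_--\frac{e^x}{\E e^I}\Big)^+,
$$
and $x_-=\log(K_-\E e^I)<x_+=\log(K_+\E e^M)$. For $a\leq x_-$ and $b\geq x_+$ we have $H(a,b)=e^b\gamma(b-a)-K_+-K_-$, where
$$
\gamma(u)=\frac{\E e^{Z_+(u)}}{\E e^M}+e^{-u}\,\frac{\E e^{-Z_-(u)}}{\E e^I}.
$$
By Corollary \ref{corollary:one}, the exercise prices are
$$
e^{b^*}=\frac{K_++K_-}{\gamma(\ell)},\qquad e^{a^*}=e^{-\ell}\,\frac{K_++K_-}{\gamma(\ell)},
$$
where $\ell$ is the only root of
$$
\frac1{\E e^M}-\int_{[\ell,\infty)}\big(\gamma(\ell)-\gamma(u)\big)\lambda_-(du)=\frac{K_+}{K_++K_-}\,\gamma(\ell)
$$
for which these formulas give $a^*\leq x_-$ and $b^*\geq x_+$. The price of the option is given by \eqref{eq:value}.

\end{document}
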